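# Two-Hop Vetting: The Exact Error Exponent for Detecting a Known Number of Malicious Robots by Random Encounters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robots that patrol a graph by independent random walks can identify malicious teammates by sharing noisy trust observations. The Dynamic Crowd Vetting algorithm of Cavorsi, Mallmann-Trenn, Saldaña and Gil gives an upper bound on the time this takes. This paper determines how far that time can be reduced when the failure probability must be small. We assume that the number $L$ of legitimate robots is known, that the protocol cannot alter their motion, and that a malicious robot can tail a legitimate one. For every fixed graph, team and observation quality $\varepsilon\in(0,1/2)$, the best failure probability after $T$ time-steps lies between $\Omega(e^{-\gamma T}/\sqrt T)$ and $O(e^{-\gamma T})$. Here $\gamma$ is the decay rate of the survival probability of a walker that is killed with probability $4\varepsilon^2$ at each meeting with any of $L-1$ other walkers. The lower bound applies to all protocols. The upper bound is attained by a simple rule in which robots report only their own observations. For lazy walks, $N$ robots in total and $q\le L/(4N)$, the rule reaches failure probability $q^L$ in $O(H\log(1/q))$ time-steps. Here $H=T_{\rm hit}+1/(\varepsilon^2\pi_{\min})$, where $T_{\rm hit}$ is the hitting time and $\pi_{\min}$ is the smallest stationary probability. This order is optimal if the graph is vertex-transitive or $L\ge H$.

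## I. Introduction

A robot team that patrols or explores an environment depends on information from its members, so it needs to know which members are malicious. Physical measurements, such as the profile of a wireless signal, give noisy evidence on this question [2], [3]. These measurements are called *trust observations*. Sharing opinions based on them speeds up detection in static networks [4] and lets agents classify others that they never observe [5].

Cavorsi, Mallmann-Trenn, Saldaña and Gil [1] study robots that walk randomly on a graph and interact only when they share a site. Suppose that $L$ of the $N$ robots are legitimate and that observations have quality $\varepsilon$. Their *Dynamic Crowd Vetting* (DCV) algorithm reaches failure probability $\delta/N$ in time

$$O\Big(\varepsilon^{-2}\min\Big\{T_{\rm hit}\log\frac{N}{\delta L},\ T_{\rm meet}\log\frac N\delta\Big\}\Big),\tag{1}$$

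where $T_{\rm hit}$ and $T_{\rm meet}$ are the hitting and meeting times. They also observe that the first term makes the failure probability exponentially small in $L$. Their discussion of tightness concerns the time robots need to meet on particular graphs. It leaves open what the best protocol achieves on a given graph, and whether exponential reliability really requires the hitting time.

The main contribution of this paper is the exact error exponent of this problem, for every graph and team size. We assume that $L$ is known and that malicious robots can tail legitimate ones. The results are as follows.

1. No protocol has failure probability below $e^{-\gamma T}/(4\sqrt{1+\gamma T})$ after $T$ time-steps, where $e^{-\gamma}$ is the largest eigenvalue of an explicit matrix (Theorem 1).
2. An algorithm that we call *Two-Hop Vetting* fails with probability $O(e^{-\gamma T})$ for each fixed graph, team and $\varepsilon$ (Theorem 2). The optimal time for failure probability $p\to0$ is therefore $\gamma^{-1}\log(1/p)+O(\log\log(1/p))$. Longer relay chains, signatures and a central server cannot improve the leading constant. DCV misses it by a factor of at least two, however it is tuned.
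3. For lazy walks, the product $\varepsilon^{-2}T_{\rm hit}$ in (1) can be replaced by the sum $H=T_{\rm hit}+1/(\varepsilon^2\pi_{\min})$. For failure probabilities at most $(L/4N)^L$, the resulting time is optimal up to an absolute constant if the graph is vertex-transitive or $L\ge H$ (Theorem 3).

These optimality results concern high reliability. We do not claim optimality for a large team whose failure probability is only polynomially small in $N$.

Error exponents have been studied for distributed detection over time-varying networks [6] and with Byzantine data [7]. Closest in spirit, Bajović et al. [8] show that the exact rate of consensus over i.i.d. random networks is set by the most likely way to keep the network disconnected. In our setting the links are correlated in time and the relays may lie. The key step is to show that every way of misleading Two-Hop Vetting is, in exponent, at least as unlikely as a single robot being poorly observed.

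That step uses a special case of Sidorenko's theorem that stars have the most homomorphisms among trees of a given size [9]. Several other ideas are also borrowed. Lemma 4 is the operator-norm argument of Oliveira and Peres [10], which is related to the Pascal principle for mobile traps [11]. Lemma 5 is a soft-killing analogue of estimates of Aldous and Brown [12]. Two-hop flows have served as reputation scores in peer-to-peer systems [13]. The attack is a simulation argument of a kind standard for Byzantine faults [14], and the scores are test supermartingales [15].

## II. Problem Formulation

We use the setting of [1]. A team $\mathcal R$ of $N$ robots consists of an unknown set $\mathcal L$ of legitimate robots and a nonempty set $\mathcal M$ of malicious robots. We write $L=|\mathcal L|\ge2$ and $K=L-1$. The robots move on a connected graph $\mathcal G$ whose set of sites $\mathcal V$ has at least two elements. In each time-step $t=1,2,\dots$, every robot moves, then observes the robots at its site, and then exchanges messages with them. Logarithms are natural.

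### A. Background

*1) Trust Observations and the Adversary:* An observation of robot $j$ by a legitimate robot $i$ is a random variable $\alpha_{i,j}(t)\in[0,1]$. Conditionally on the legitimate trajectories and on everything that precedes them, the observations of a time-step are independent and satisfy

$$\mathbb E[\alpha_{i,j}(t)]\ge\tfrac12+\varepsilon\quad(j\in\mathcal L),\qquad \mathbb E[\alpha_{i,j}(t)]\le\tfrac12-\varepsilon\quad(j\in\mathcal M).\tag{2}$$

Throughout, $0<\varepsilon<1/2$ and

$$b=1-4\varepsilon^2 .$$

The adversary chooses $\mathcal L$, the starting sites, and the observation laws subject to (2). It sees the whole past and controls the moves and messages of $\mathcal M$. In each time-step it moves after the legitimate robots, which allows it to tail one of them. It cannot forge identities or alter messages between legitimate robots.

Our upper bounds also hold against a stronger adversary, which knows the legitimate trajectories in advance and decides in each time-step which legitimate robots observe which malicious ones.

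*2) The DCV Algorithm:* DCV has two phases of equal length. In the first, each robot forms binary opinions from its own observations. This phase alone is called the *Individual Protocol*. In the second, each robot collects the opinions of the trusted robots it meets and takes a majority. With $q=\Theta(\delta L/N)$, the analysis in [1] bounds the probability of each bad event by $q^L$ after $O(\varepsilon^{-2}T_{\rm hit}\log(1/q))$ time-steps.

*3) Random Walks on Graphs:* The trajectories $\chi_i(0),\chi_i(1),\dots$ of the legitimate robots are independent Markov chains. They have a common irreducible and aperiodic transition matrix $P$ with stationary distribution $\pi$. The joint position $\chi(t)\in\mathcal V^{\mathcal L}$ thus has the irreducible transition matrix $Q=P^{\otimes L}$. Let $\eta_{i,j}(t)$ be the number of times in $\{1,\dots,t\}$ at which robots $i$ and $j$ share a site.

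The main example, used in [1], is the *lazy walk*. It stays put with probability $1/2$ and otherwise moves to a uniformly chosen neighbor. It is reversible and has nonnegative eigenvalues. Let $\tau_v$ be the first time $t\ge 0$ at which a walk is at site $v$, and set

$$T_{\rm hit}=\max_{u,v}\mathbb E_u\tau_v,\qquad \pi_{\min}=\min_v\pi(v),\qquad h(t)=\max_{u,v}\frac{P^t(u,v)}{\pi(v)}.$$

We write $\rho(A)$ for the spectral radius of a matrix $A$. We use Gelfand's formula $\|A^t\|^{1/t}\to\rho(A)$ and two parts of the Perron–Frobenius theorem [16]. If $A$ is nonnegative and irreducible, then it has a positive eigenvector with eigenvalue $\rho(A)$. Moreover, $\rho(A')<\rho(A)$ whenever $0\le A'\le A$ entrywise and $A'\ne A$.

### B. Problem Statement

A *protocol* specifies the messages and outputs of the legitimate robots, but not their motion. It may be randomized and may depend on $N$, $L$, $\varepsilon$, $P$ and the deadline $T$. It *fails* if some legitimate robot does not output exactly $\mathcal L$ at time $T$.

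**Problem 1.** Determine $p^*(T)$, the infimum over protocols of the worst-case failure probability at time $T$. Determine also $T^*(p)$, the least $T$ at which some protocol fails with probability at most $p$ against every adversary.

The problem posed in [1] is to reduce the time needed for $p=\delta/N$.

## III. Algorithms

We first define the exponent. A *pattern* is a graph $S$ with vertex set $\mathcal L$. Let $D_S$ be the diagonal matrix indexed by $x\in\mathcal V^{\mathcal L}$ with entries

$$D_S(x)=b^{\,|\{\{k,l\}\in S\,:\,x_k=x_l\}|}.$$

For walks started at $x$,

$$\mathbb E_x\prod_{\{k,l\}\in S}b^{\eta_{k,l}(T)}=\big((QD_S)^T\mathbf 1\big)(x).\tag{3}$$

The maximum of (3) over $x$ is the operator norm $\|(QD_S)^T\|_\infty$, so it is at least $\rho(QD_S)^T$. For walks started independently from $\pi$, the $T$-th root of the expectation tends to $\rho(QD_S)$ by Gelfand's formula.

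**Definition 1 (Vetting exponent).** Let $\star$ be a pattern that joins one legitimate robot to the other $K$ and has no further edges. The *vetting exponent* is

$$\gamma=-\log\rho(QD_\star)\in(0,\infty).$$

For the pattern $\star$, (3) is the probability that the central robot survives if each meeting kills it independently with probability $4\varepsilon^2$.

### A. The Shadow Attack

Fix two robots $j,j'$, called the *twins*, and a set $\mathcal A$ of $K$ other robots. The adversary chooses between two worlds:

$$\text{World 1: }\ \mathcal L=\mathcal A\cup\{j\},\qquad\text{World 2: }\ \mathcal L=\mathcal A\cup\{j'\}.$$

All observations are Bernoulli with equality in (2). The twins start at the same site, and the malicious twin copies every move of the legitimate one. It also runs the protocol faithfully on invented observations. These are independent bits, with mean $\frac12+\varepsilon$ for robots in $\mathcal A$ and mean $\frac12-\varepsilon$ for all others, including its twin. Any remaining malicious robots stay silent at a fixed site.

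### B. Two-Hop Vetting

Each legitimate robot $i$ keeps a *score* $s_{i,j}(t)$ for every other robot $j$. The score is the sum of $g(\alpha)$ over its observations $\alpha$ of $j$ up to time $t$, where

$$g(\alpha)=\Big(\alpha-\frac12\Big)\log\frac{1+2\varepsilon}{1-2\varepsilon}+\frac12\log\frac1b.\tag{4}$$

The first term is a multiple of the increment of the trust function in [1]. The second is a bonus for each meeting. It is chosen so that our bound for a malicious robot does not depend on how often that robot lets itself be observed. Write $[z]^+=\max\{z,0\}$.

> **Algorithm 1: Two-Hop Vetting for a robot $i$**
>
> Input: $N$, $L$, $\varepsilon$, deadline $T$. Output: a set of $L$ robots.
>
> 1. In each time-step, update the scores $s_{i,\cdot}$ and then send them to all robots at the current site.
> 2. For each robot $k$, store the latest vector $\hat s_{k,\cdot}$ received from $k$. Use the zero vector if none has been received.
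> 3. At time $T$, compute for each $j\neq i$
> $$F_i(j)=s_{i,j}(T)+\sum_{k\ne i,j}\Big[\min\Big\{s_{i,k}(T)-\log\frac NL,\ \hat s_{k,j}\Big\}\Big]^+ .$$
> 4. Output $i$ and the $K$ robots with the largest values of $F_i$, breaking ties arbitrarily.

A robot $k$ can thus support $j$ only as strongly as $i$ trusts $k$, and it can never count against $j$. A message consists of $N-1$ numbers, and Step 3 takes $O(N^2)$ operations. The rule uses no information about the graph.

## IV. Analysis

We first analyze the attack and then show that Algorithm 1 matches its exponent. Finally, we express the exponent through the hitting time.

### A. The Shadow Attack

**Theorem 1.** *In the model of Section II, for every $T\ge0$,*

$$p^*(T)\ \ge\ \frac{e^{-\gamma T}}{4\sqrt{1+\gamma T}}.$$

*Proof.* Use the shadow attack, and let $Z=\sum_{k\in\mathcal A}\eta_{k,j}(T)$. By (3), we can choose the starting sites, the same in both worlds, so that $\mathbb E\,b^Z\ge e^{-\gamma T}$.

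Consider the record of all trajectories, all observations fed to the protocol (real or invented), and all random bits used by the protocol. The output of a robot $i\in\mathcal A$ is the same function of this record in both worlds. Its correct output differs between the worlds.

The trajectories have the same law in both worlds. Given the trajectories, so do the inputs of the twins, since each twin sees mean $\frac12+\varepsilon$ on $\mathcal A$ and mean $\frac12-\varepsilon$ elsewhere. The only difference lies in the $Z$ observations of $j$ and the $Z$ observations of $j'$ made by $\mathcal A$.

Complement the observations of $j'$. Given the trajectories, we then have $2Z$ independent bits, which are independent of the rest of the record. Their mean is $\frac12+\varepsilon$ in World 1 and $\frac12-\varepsilon$ in World 2. Majority vote minimizes the average of the two error probabilities. By Lemma 3 in the Appendix, its error is at least $\psi(b^Z)/4$, where

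$$\psi(w)=\frac{w}{\sqrt{1-\log w}},\qquad 0<w\le1 .$$

The derivative $\psi'(w)=(1-\log w)^{-1/2}+\frac12(1-\log w)^{-3/2}$ is positive and increasing. By Jensen's inequality, in one of the two worlds robot $i$ errs with probability at least

$$\tfrac14\,\mathbb E\,\psi(b^Z)\ \ge\ \tfrac14\,\psi(e^{-\gamma T}).\qquad\blacksquare$$

**Remark 1.** The proof gives robot $i$ the entire record. The bound therefore survives signatures and unlimited long-range communication.

The proof also gives stronger bounds for restricted protocols. DCV uses no trust observation made after time $T/2$. Only meetings up to that time then count in $Z$, so its exponent is at most $\gamma/2$ for every choice of its parameters. In the Individual Protocol only the meetings of $i$ count. Its exponent is at most $\gamma_1$, the vetting exponent of a team with two legitimate robots.

### B. Two-Hop Vetting

**Theorem 2.** *In the model of Section II, the following bounds hold against every adversary.*

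*(a) Algorithm 1 fails with probability at most $Ce^{-\gamma T}$, where $C$ depends only on $P$, $N$, $L$ and $\varepsilon$.*

*(b) For the lazy walk and any integer $t_0$ with $0\le t_0\le T$, it fails with probability at most*

$$\left[45\,h(t_0)\,\frac NL\Big(3+\frac{\gamma(T-t_0)}K\Big)\right]^{L}e^{-\gamma(T-t_0)}.$$

The proof has three steps. Lemma 1 removes the adversary and the observations from the problem. Lemma 2 compares the patterns that remain with the star. Proposition 1 accounts for reports that are out of date.

Fix distinct $i,j\in\mathcal L$ and put $\mathcal O=\mathcal L\setminus\{i,j\}$. For $k\in\mathcal L\setminus\{i\}$, let $\sigma_k$ be the last time in $\{1,\dots,T\}$ at which $k$ meets $i$, or $0$ if there is none. Robot $i$ then holds $\hat s_{k,\cdot}=s_{k,\cdot}(\sigma_k)$. Define

$$U=b^{\eta_{i,j}(T)}\prod_{k\in\mathcal O}\Big(b^{\eta_{i,k}(T)}+b^{\eta_{k,j}(\sigma_k)}\Big).\tag{5}$$

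This is a function of the legitimate trajectories alone.

**Lemma 1.** *For every $m\in\mathcal M$,*

$$\mathbb P[F_i(m)\ge F_i(j)]\le 2^Ke^L(N/L)^{K-1}\,\mathbb E\,U.$$

*Proof.* From (4), $e^{-g(1)}=1-2\varepsilon$ and $e^{-g(0)}=1+2\varepsilon$. By convexity, for $\alpha\in[0,1]$,

$$e^{g(\alpha)}\le\frac{\alpha}{1-2\varepsilon}+\frac{1-\alpha}{1+2\varepsilon},\qquad e^{-g(\alpha)}\le\alpha(1-2\varepsilon)+(1-\alpha)(1+2\varepsilon).$$

Hence (2) gives the conditional bounds

$$\mathbb E\,e^{g(\alpha)}\le1\ \text{ for a malicious target},\qquad \mathbb E\,e^{-g(\alpha)}\le b\ \text{ for a legitimate target}.\tag{6}$$

In $F_i(m)$, bound each minimum by its second argument if $k$ is legitimate, and by its first argument if $k$ is malicious. Since $e^{[z]^+}\le1+e^z$,

$$e^{F_i(m)}\le e^{s_{i,m}(T)}\prod_{k\in\mathcal L\setminus\{i\}}\big(1+e^{s_{k,m}(\sigma_k)}\big)\prod_{k\in\mathcal M\setminus\{m\}}\Big(1+\frac LNe^{s_{i,k}(T)}\Big).\tag{7}$$

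In $F_i(j)$, drop the terms with malicious $k$, which are nonnegative. This gives

$$e^{-F_i(j)}\le\Big(\frac NL\Big)^{K-1}e^{-s_{i,j}(T)}\prod_{k\in\mathcal O}\big(e^{-s_{i,k}(T)}+e^{-s_{k,j}(\sigma_k)}\big).\tag{8}$$

No message from a malicious robot appears on the right of (7) or (8).

Condition on the legitimate trajectories. This fixes all $\sigma_k$ and all meetings within $\mathcal L$. Multiply (7) by (8) and expand. Apart from its coefficient, each monomial is a product of factors $e^{g(\alpha)}$ for observations of malicious robots and factors $e^{-g(\alpha)}$ for observations of legitimate robots. The ordered pairs (observer, target) in (7) and (8) are all distinct, so no observation occurs twice. Whether an observation belongs to the monomial is determined before it is drawn.

Divide each factor $e^{-g(\alpha)}$ by $b$. By (6), the running product over time is then a nonnegative supermartingale that starts at $1$. The monomial therefore has conditional expectation at most $b^n$, where $n$ is its fixed number of observations of legitimate robots.

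The coefficients in (7) sum to $2^K(1+L/N)^{|\mathcal M|-1}\le2^Ke^L$. Summing over the monomials and averaging over the trajectories gives

$$\mathbb E\,e^{F_i(m)-F_i(j)}\le2^Ke^L(N/L)^{K-1}\,\mathbb E\,U.$$

Markov's inequality completes the proof. $\blacksquare$

A *double star* is a pattern consisting of the edge $\{i,j\}$ and, for each $k\in\mathcal O$, at most one of the edges $\{k,i\}$ and $\{k,j\}$. The next lemma uses the double-star case of Sidorenko's inequality [9], whose short proof we include.

**Lemma 2.** *If a double star $S$ has $n$ edges, then $\rho(QD_S)\le e^{-\gamma n/K}$.*

*Proof.* Let $X,Y$ be independent stationary trajectories. Let $W(X,Y)$ be $b$ raised to their number of meetings at times $1,\dots,T$, and put $d(X)=\mathbb E_Y W(X,Y)$.

Suppose $S$ has $r$ leaves attached to $i$ and $r'$ attached to $j$, so that $n=r+r'+1\le K$. For stationary walks, the expectation in (3) equals $\mathbb E[W(X,Y)d(X)^rd(Y)^{r'}]$. If $r+r'>0$, the weighted AM–GM inequality gives

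$$d(X)^rd(Y)^{r'}\le\frac r{r+r'}\,d(X)^{n-1}+\frac{r'}{r+r'}\,d(Y)^{n-1}.$$

The symmetry of $W$, followed by Jensen's inequality, now yields

$$\mathbb E\big[W(X,Y)d(X)^rd(Y)^{r'}\big]\le\mathbb E\,d(X)^n\le\big(\mathbb E\,d(X)^K\big)^{n/K}.$$

This also holds when $r=r'=0$. The quantity $\mathbb E\,d(X)^K$ is the stationary expectation for the pattern $\star$. Take $T$-th roots and let $T\to\infty$. $\blacksquare$

Robot $i$ never learns the observations that $k$ makes after time $\sigma_k$. However, $k$ must avoid $i$ throughout that period, which is itself unlikely. We therefore attach $k$ to $j$ until time $\sigma_k$ and to $i$ afterwards. The pattern changes over time, but it is always a double star.

**Proposition 1.** *For all starting sites, the following hold.*

*(a) $\mathbb E\,U\le C'e^{-\gamma T}$, where $C'$ depends only on $P$, $L$ and $\varepsilon$.*

*(b) For the lazy walk and $n=T-t_0$,*

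$$\mathbb E\,U\le h(t_0)^L\,\big[e\,(3+\gamma n/K)\big]^{K-1}e^{-\gamma n}.$$

*Proof of (a).* Bound the factor of $k$ in (5) by

$$b^{\eta_{i,k}(T)}+\sum_{u=0}^Tb^{\eta_{k,j}(u)}\,\mathbf 1\{\chi_k(t)\ne\chi_i(t)\text{ for all }u<t\le T\},$$

and expand the product. A term selects, for each $k\in\mathcal O$, either the first summand or a *switching time* $u_k$. Let $\Delta=T-\min_ku_k$, with $\Delta=0$ if no switching time is selected. At most $(\Delta+2)^{K-1}$ terms have a given value of $\Delta$.

Fix a term. Let $S_t$ be the double star that joins $k$ to $j$ if $k$ has a switching time $u_k\ge t$, and joins $k$ to $i$ otherwise. It has $K$ edges. The term equals $\prod_{t=1}^TD_t(\chi(t))$ for diagonal matrices $D_t$ of two kinds.

- For $t\le T-\Delta$, we have $D_t=D_{S_t}$. The matrix $QD_t$ is irreducible, and its spectral radius is at most $e^{-\gamma}$ by Lemma 2.
- For $t>T-\Delta$, the matrix $D_t$ is $D_{S_t}$ with some positive entries replaced by zero. By the Perron–Frobenius theorem, $\rho(QD_t)<e^{-\gamma}$.

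These matrices come from a finite set that does not depend on $T$. Hence there are $C_0\ge1$ and $\theta\in(0,1)$ such that, for all $r\ge 0$, the norm $\|(QD_t)^r\|_\infty$ is at most $C_0e^{-\gamma r}$ for the first kind and at most $C_0\theta^re^{-\gamma r}$ for the second. The first bound follows from the positive eigenvector, and the second from Gelfand's formula.

The times $1,\dots,T$ split into at most $K$ intervals on which $D_t$ is constant. The term thus has expectation at most

$$\|QD_1\cdots QD_T\|_\infty\le C_0^K\theta^\Delta e^{-\gamma T}.$$

The claim follows with $C'=C_0^K\sum_{\Delta\ge0}(\Delta+2)^{K-1}\theta^\Delta$.

*Proof of (b).* Here we round the switching times, so that there are fewer terms. Put $w=\lceil K/\gamma\rceil$. Divide $\{t_0+1,\dots,T\}$ into $r=\lceil n/w\rceil\le1+\gamma n/K$ consecutive blocks of length at most $w$. Define $r+1$ *schedules* for a robot $k\in\mathcal O$.

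- Under schedule $0$, robot $k$ is always attached to $i$.
- Under schedule $a\in\{1,\dots,r\}$, where block $a$ is $\{u,\dots,u'\}$, robot $k$ is attached to $j$ for $t\le u$, unattached for $u<t\le u'$, and attached to $i$ for $t>u'$.

Let $Y_k(a)$ count the times $t\in\{t_0+1,\dots,T\}$ at which $k$ meets the robot it is attached to under schedule $a$.

We always have $Y_k(0)\le\eta_{i,k}(T)$. If $\sigma_k\le t_0$, then $Y_k(0)=0$. If $\sigma_k$ lies in block $a$, then $k$ does not meet $i$ after that block, so $Y_k(a)\le\eta_{k,j}(\sigma_k)$. In every case,

$$b^{\eta_{i,k}(T)}+b^{\eta_{k,j}(\sigma_k)}\le2b^{Y_k(0)}+\sum_{a=1}^rb^{Y_k(a)}.$$

Substitute this into (5), discard the meetings of $i$ and $j$ up to time $t_0$, and expand. The coefficients sum to $(r+2)^{K-1}$. Each term has the form $\prod_{t=t_0+1}^TD_{S_t}(\chi(t))$ for a deterministic sequence of double stars $S_t$. Each $k$ is unattached for at most $w-1$ time-steps. The patterns $S_t$ therefore have at least $Kn-(K-1)(w-1)$ edges in total.

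The law of $\chi(t_0)$ is pointwise at most $h(t_0)^L$ times the stationary law. By Lemma 4 in the Appendix and Lemma 2, each term has expectation at most

$$h(t_0)^L\exp\Big(-\gamma n+\frac\gamma K(K-1)(w-1)\Big)\le h(t_0)^Le^{K-1}e^{-\gamma n}.\qquad\blacksquare$$

*Proof of Theorem 2.* If the algorithm fails, then $F_i(m)\ge F_i(j)$ for some distinct $i,j\in\mathcal L$ and some $m\in\mathcal M$. There are at most $L^2N\le3^L(N/L)$ such triples, because $L^3\le 3^L$. Apply Lemma 1, Proposition 1 and a union bound. For part (b), use $6e^2<45$. $\blacksquare$

**Corollary 1.** *Fix $P$, $N$, $L$ and $\varepsilon$. As $p\to0$,*

$$T^*(p)=\frac{\log(1/p)}{\gamma}+O\big(\log\log(1/p)\big).$$

*For lazy walks, $T^*(p)=(1+o(1))\gamma^{-1}\log(1/p)$ also holds along any sequence of graphs, teams and values of $\varepsilon$ and $p$ such that*

$$\frac{\log(1/p)}{L\log\big(N/(L\pi_{\min})\big)}\to\infty .$$

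*Proof.* Put $\ell=\log(1/p)$. Theorem 1 gives $\gamma T^*(p)\ge\ell-\frac12\log(1+\ell)-\log4$. Together with Theorem 2(a), this proves the first claim.

For the second claim, the hypothesis implies $\ell/L\to\infty$. Also $\gamma\le L\log2$, because $QD_\star$ has a diagonal entry equal to $2^{-L}$. Fix $\xi>0$ and apply Theorem 2(b) with $t_0=0$ and $T=\lceil(1+\xi)\ell/\gamma\rceil$. Since $h(0)=1/\pi_{\min}$ and $\gamma T=O(\ell)$, the logarithm of the prefactor is $o(\ell)$. The failure probability is thus eventually below $e^{-\ell}$. $\blacksquare$

**Remark 2.** A rule that does not use $L$ loses at most a factor of two in the first claim. Omit the offset $\log(N/L)$ in Step 3, and trust $j$ when $F_i(j)\ge\log(2^{N+1}N^2/p)$. The proof of Lemma 1 then gives $\mathbb E\,e^{F_i(m)}\le2^N$ and $\mathbb E\,e^{-F_i(j)}\le\mathbb E\,U$. By Markov's inequality and Proposition 1(a), this rule fails with probability at most $p$ once $T\ge2\gamma^{-1}\log(1/p)+O(1)$.

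### C. The Role of the Hitting Time

In this subsection $P$ is the lazy walk, and

$$H=T_{\rm hit}+\frac1{\varepsilon^2\pi_{\min}}.$$

**Theorem 3.** *Let $0<q\le L/(4N)$. The following hold with absolute implied constants.*

*(a) On every graph, Algorithm 1 reaches failure probability $q^L$ in $O(H\log(1/q))$ time-steps.*

*(b) If $\mathcal G$ is vertex-transitive or $L\ge H$, then $T^*(q^L)=\Theta(H\log(1/q))$. When $L\ge H$, the lower bound holds even if the malicious robots never move.*

To prove this, we compare $\gamma$ with a one-walker quantity. Let $D_v$ be the diagonal matrix on $\mathcal V$ with entry $b$ at site $v$ and $1$ elsewhere. Put

$$\kappa_v=-\log\rho(PD_v),\qquad\kappa=\min_v\kappa_v .$$

Lemma 5 in the Appendix shows that $H/10\le1/\kappa\le2H$.

**Proposition 2.** *On every graph, $K\kappa\le\gamma\le K\kappa+\log2$. On a vertex-transitive graph, also $\gamma\le K\gamma_1\le2K\kappa$.*

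*Proof.* Use stationary walks in (3) for the pattern $\star$, and condition on the trajectory of the center. The $K$ leaves are then independent. By Lemma 4, each contributes a factor of at most $e^{-\kappa T}$. Hence $\gamma\ge K\kappa$.

Next, let $v$ attain $\kappa$. The center stays at $v$ throughout with probability $\pi(v)2^{-T}$. On this event each leaf contributes $e^{-\kappa T+o(T)}$. Hence $\gamma\le K\kappa+\log2$.

Lemma 2 for a single edge gives $\gamma\le K\gamma_1$. Now let $\mathcal G$ be vertex-transitive, so that $P$ is symmetric and $P^t(z,z)$ does not depend on $z$. Two walks started at $u$ and $v$ meet at all of the times $t_1<\dots<t_r$ with probability

$$P^{2t_1}(u,v)\prod_{a=2}^rP^{2(t_a-t_{a-1})}(v,v).$$

This is also the probability that one walk from $u$ is at $v$ at all of the times $2t_1,\dots,2t_r$. By inclusion–exclusion, the number of meetings up to time $T$ has the same law as the number of visits to $v$ at times $2,4,\dots,2T$. The latter is at most the number of visits at times $1,\dots,2T$. Hence $\gamma_1\le2\kappa$. $\blacksquare$

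*Proof of Theorem 3.* (a) Take $t_0=\lfloor T_{\rm hit}\rfloor$, so that $h(t_0)\le2$ by Lemma 5. Put $y=\gamma(T-t_0)/K$. Since $K\ge L/2$, Theorem 2(b) bounds the failure probability by

$$\big[90\,(N/L)(3+y)e^{-y/2}\big]^L.$$

We have $N/L\le1/(4q)$ and $q\le1/4$. The bound is therefore at most $q^L$ once $y$ exceeds a large enough absolute multiple of $\log(1/q)$. Finally, $y\ge\kappa(T-t_0)\ge(T-t_0)/(2H)$.

(b) We use $\psi(e^{-z})\ge e^{-3z/2}$ and $4q^L\le q^K$. By Theorem 1, failure probability $q^L$ requires $\frac32\gamma T\ge K\log(1/q)$. On a vertex-transitive graph $\gamma\le20K/H$, which gives the claim.

Now let $L\ge H$, and let $v$ attain $\kappa$. Modify the shadow attack so that both twins start at $v$ and the malicious twin stays there. Start all of $\mathcal A$ at a site that maximizes $(PD_v)^T\mathbf 1$.

In either world, the legitimate twin also stays at $v$ until time $T$ with probability $2^{-T}$. Conditionally on this event, the proof of Theorem 1 applies with $\mathbb E\,b^Z\ge e^{-K\kappa T}$. Every protocol thus fails with probability at least $2^{-T}\psi(e^{-K\kappa T})/4$ in one of the worlds. Failure probability $q^L$ therefore requires

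$$\big(\tfrac32K\kappa+\log2\big)\,T\ge K\log(1/q).$$

Since $\kappa\le10/H$ and $K\ge H/2$, this gives $T=\Omega(H\log(1/q))$. $\blacksquare$

For the target $\delta/N$ of [1], take $q=\min\{L/(4N),(\delta/N)^{1/L}\}$. Theorem 3(a) then gives, on every graph, the time

$$O\Big(H\Big(\log\frac{2N}L+\frac{\log(1/\delta)}L\Big)\Big).$$

## V. Examples

We evaluate the bounds analytically for lazy walks on $n$ sites, using standard hitting times [17]. The table gives the order of the time for failure probability $q^L$, with $q\le L/(4N)$, divided by $\log(1/q)$.

| Topology | Hitting-time bound of [1] | Optimal | Lower bound holds for |
|---|---|---|---|
| Complete graph | $n/\varepsilon^2$ | $n/\varepsilon^2$ | all $L$ |
| Square torus | $n\log n/\varepsilon^2$ | $n\log n+n/\varepsilon^2$ | all $L$ |
| Square grid | $n\log n/\varepsilon^2$ | $n\log n+n/\varepsilon^2$ | $L\ge H$ |
| Cycle | $n^2/\varepsilon^2$ | $n^2+n/\varepsilon^2$ | all $L$ |
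| Line | $n^2/\varepsilon^2$ | $n^2+n/\varepsilon^2$ | $L\ge H$ |

Whenever Theorem 3(b) applies, the hitting-time bound of [1] exceeds the optimum by a factor of $\Theta(\min\{\varepsilon^{-2},\pi_{\min}T_{\rm hit}\})$. In this range it has the right order for constant $\varepsilon$, but it can be far from optimal for weak observations.

Some hypothesis is needed in Theorem 3(b). If the site graph is a star, then $T_{\rm meet}=O(1)$ while $H=\Theta(n/\varepsilon^2)$. By (1), a team of fixed size finishes in time independent of $n$.

The exponent can also be evaluated with sharp constants. On two sites, the positions are independent and uniform in every time-step, so $\gamma=-K\log(1-2\varepsilon^2)$. On the complete graph, $\mathbb E_\pi\tau_v=2(n-1)^2/n$ and the relaxation time is at most $2$. Proposition 2 and Lemma 5 then give

$$\lim_{L\to\infty}\frac{L}{\gamma}=n\Big(1+\frac1{4\varepsilon^2}\Big)+O(1).$$

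## VI. Conclusion

Suppose the number of legitimate robots is known and malicious robots can tail them. The best error exponent for vetting by random encounters is then the decay rate of one walker that is killed with probability $4\varepsilon^2$ at each meeting with the others. A single shadowing robot enforces this limit, and first-hand reports suffice to attain it. For lazy walks, in a large team or on a vertex-transitive graph, every protocol needs time of order $T_{\rm hit}+1/(\varepsilon^2\pi_{\min})$ for each factor $e^{-L}$ of failure probability below $(L/4N)^L$.

## Appendix

### A. Auxiliary Claims

**Lemma 3.** *Let $B$ be binomial with $2n$ trials and success probability $\frac12-\varepsilon$. Then*

$$\mathbb P[B>n]+\tfrac12\mathbb P[B=n]\ge\tfrac14\psi(b^n).$$

*Proof.* The case $n=0$ is immediate. For $n\ge1$, regard the left side as a function of the success probability $u$. It vanishes at $u=0$ and equals $\frac12(\mathbb P[B\ge n]+\mathbb P[B\ge n+1])$. Since

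$$\frac{d}{du}\mathbb P[B\ge k]=2n\binom{2n-1}{k-1}u^{k-1}(1-u)^{2n-k},$$

its derivative is $\frac n2\binom{2n}n(u(1-u))^{n-1}$.

Integrate from $0$ to $\frac12-\varepsilon$ and substitute $4u(1-u)=e^{-z/n}$. With $z_0=n\log(1/b)$, the left side becomes

$$\frac12\binom{2n}n4^{-n}\int_{z_0}^\infty\frac{e^{-z}\,dz}{\sqrt{1-e^{-z/n}}}\ \ge\ \frac14\int_{z_0}^\infty\frac{e^{-z}}{\sqrt z}\,dz\ \ge\ \frac{e^{-z_0}}{4\sqrt{1+z_0}}.$$

The first inequality uses $\binom{2n}n\ge4^n/(2\sqrt n)$ and $1-e^{-x}\le x$. The second is Jensen's inequality for $(z_0+\xi)^{-1/2}$, where $\xi$ is exponential with mean one. $\blacksquare$

**Lemma 4** (after [10, proof of Theorem 5]). *Let $\chi(t)$ be the joint position of any number of independent stationary lazy walks, with joint transition matrix $R$. For nonnegative diagonal matrices $D_1,\dots,D_n$,*

$$\mathbb E\prod_{t=1}^nD_t(\chi(t))\le\prod_{t=1}^n\rho(RD_t).$$

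*Proof.* In the inner product weighted by the stationary law, $R$ is self-adjoint and positive semidefinite. We have $R^{1/2}\mathbf 1=\mathbf 1$ and $\|\mathbf 1\|=1$. Put $B_t=R^{1/2}D_tR^{1/2}$. The expectation equals $\langle\mathbf 1,B_1\cdots B_n\mathbf 1\rangle$, which is at most $\prod_t\|B_t\|$. Each $B_t$ is self-adjoint, so $\|B_t\|=\rho(B_t)=\rho(RD_t)$. $\blacksquare$

**Lemma 5.** *Let $P$ be the lazy walk, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge0$ and relaxation time $T_{\rm rel}=1/(1-\lambda_2)$. Put*

$$H_v=\mathbb E_\pi\tau_v+\frac{b}{4\varepsilon^2\pi(v)}.$$

*Then:*

*(i) $H_v\le1/\kappa_v\le H_v+T_{\rm rel}+1$ for every site $v$;*

*(ii) $H/10\le1/\kappa\le2H$;*

*(iii) $h(t)\le1+T_{\rm hit}/(t+1)$ for every $t\ge0$.*

*Proof.* Let $\phi_1=\mathbf 1,\phi_2,\dots$ be an orthonormal eigenbasis of $P$ in $L^2(\pi)$. We use the facts

$$\sum_{r\ge2}\phi_r(v)^2=\frac1{\pi(v)}-1,\qquad\sum_{r\ge2}\frac{\phi_r(v)^2}{1-\lambda_r}=\mathbb E_\pi\tau_v,\qquad T_{\rm hit}\le2\max_v\mathbb E_\pi\tau_v.\tag{9}$$

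The first follows from orthonormality. The second is the spectral form of [17, Proposition 10.26], and the third is [17, Lemma 10.2].

(i) For $f=\sum_rf_r\phi_r$, put

$$z=(P^{1/2}f)(v)=f_1+\sum_{r\ge2}\sqrt{\lambda_r}\,\phi_r(v)f_r .$$

Then

$$\mathcal E(f):=\langle f,(I-P^{1/2}D_vP^{1/2})f\rangle=4\varepsilon^2\pi(v)z^2+\sum_{r\ge2}(1-\lambda_r)f_r^2.$$

With $x=1-e^{-\kappa_v}$, the Rayleigh principle gives $1/x=\max_{f\ne0}\|f\|^2/\mathcal E(f)$.

Regard $z,f_2,f_3,\dots$ as free coordinates. The Cauchy–Schwarz inequality gives $f_1^2\le A\,\mathcal E(f)$, with equality for some $f\ne0$, where

$$A=\frac1{4\varepsilon^2\pi(v)}+\sum_{r\ge2}\frac{\lambda_r\phi_r(v)^2}{1-\lambda_r}=H_v+1.\tag{10}$$

The last equality follows from (9). Also $\sum_{r\ge2}f_r^2\le T_{\rm rel}\,\mathcal E(f)$. Hence $A\le1/x\le A+T_{\rm rel}$. The claim follows from $1/x-1\le1/\kappa_v\le1/x$.

(ii) Averaging the second identity in (9) over $v\sim\pi$ gives $T_{\rm rel}\le T_{\rm hit}$. By (i),

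$$\frac1\kappa\le2T_{\rm hit}+1+\frac1{4\varepsilon^2\pi_{\min}}\le2H.$$

Conversely, $\max_vH_v\ge T_{\rm hit}/2$ by (9). By (10) and $1/(4\varepsilon^2\pi_{\min})\ge2$, we also have $\max_vH_v\ge1/(8\varepsilon^2\pi_{\min})$. Thus $H\le10\max_vH_v\le10/\kappa$.

(iii) We have $P^t(u,v)/\pi(v)-1=\sum_{r\ge2}\lambda_r^t\phi_r(u)\phi_r(v)$. By the Cauchy–Schwarz inequality, this is at most $\max_{v'}\sum_{r\ge2}\lambda_r^t\phi_r(v')^2$. Now use $(t+1)\lambda_r^t\le1/(1-\lambda_r)$ and (9). $\blacksquare$
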